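# How Much Can the Cautious Mask Accelerate Small-Batch Momentum? A Sharp Answer for Noiseless Regression on Wide Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

At small batch sizes, heavy-ball momentum with constant parameters is no faster than SGD on Gaussian least squares, up to constant factors. We show that the cautious sign mask, with its default normalization, can break this barrier. We study noiseless regression on Gaussian data embedded by a random linear map of large polynomial width. The batch size $B$ is at most a small constant times the effective rank. Let $\kappa_j$ be the eigenvalues of the data covariance divided by the smallest one. Measured by worst-case cumulative loss, optimally tuned heavy-ball has time scale of order $K=B^{-1}\sum_j\kappa_j$. We prove that the best constant tuning of cautious momentum has time scale

$$\Theta\Big(B^{-1}\sum_j\min\{\kappa_j,\sqrt K\}\Big),$$

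with universal constants. At fixed data dimension this is square-root acceleration, although the Hessians are far from diagonal. For power-law spectra with exponent $a>1$ and sufficiently hard targets, the mask multiplies the exponent of the loss scaling law by at least $2a/(a+1)$, up to logarithmic factors in the loss. We also prove acceleration of the unnormalized mask at batch size one for independent Gaussian features, with no width or rank condition. The main proofs combine an exact formula for the wide mask with a nonquadratic Lyapunov function.

## 1 Introduction

A cautious optimizer discards the coordinates of a momentum step that disagree in sign with the current gradient, and rescales the rest (Liang et al., 2026). Its authors report gains in minibatch training, and they list a proof of a strictly better convergence rate as an open direction. The minibatch setting is the difficult one, because sampling noise destroys the acceleration of ordinary momentum (Kidambi et al., 2018; Morwani et al., 2026).

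Anonymous (2026) obtained a separation in an adversarial model. On time-varying quadratics with a common minimizer and diagonal curvature ratio $\kappa$, the unnormalized mask converges on the time scale $\sqrt\kappa$, up to a logarithm. Linear methods with predetermined coefficients need order $\kappa$. That guarantee requires relative off-diagonal coupling $O(\kappa^{-1/2})$, and the tuning analyzed there can diverge at slightly larger coupling.

Minibatch training of an interpolating linear model also produces time-varying quadratics with a common minimizer. Their Hessians have low rank, so they are nowhere near diagonal. On the other hand, they are random rather than adversarial.

**Main question.** *When the changing Hessians come from small minibatches, does the cautious mask accelerate momentum, and by how much?*

### 1.1 Our Contributions

Theorem 2.1 answers this question up to universal constants. It assumes noiseless Gaussian data, sufficiently wide random linear features, a small batch, and constant parameters. The method is heavy-ball momentum with the default normalized mask of Liang et al. (2026).

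1. **Acceleration under strong coupling.** Cautious momentum converges on the time scale $N=B^{-1}\sum_j\min\{\kappa_j,\sqrt K\}$. Heavy-ball needs order $K=B^{-1}\sum_j\kappa_j$. The mask thus caps the cost of each eigendirection at $\sqrt K$.
2. **A matching lower bound.** Every constant tuning of cautious momentum has worst-case relative cumulative loss $\Omega(N)$. This determines the spectra on which the mask helps.
3. **A better scaling law.** For eigenvalues of order $j^{-a}$ and target exponent $0<s\le1-1/a$, cautious momentum reaches tail-averaged loss $\widetilde O(T^{-2as/(a+1)})$. Every mean-square stable constant tuning of heavy-ball has loss $\Omega(T^{-s})$ (Theorem 2.2).
4. **Acceleration without width or normalization.** For independent Gaussian features and batch size one, the raw mask converges on the time scale $(\sum_j\kappa_j^{1/3})^{3/2}$ in every dimension (Theorem 2.3).

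To our knowledge, these are the first proofs that the cautious mask gives a polynomial speedup over optimally tuned constant-parameter momentum under minibatch noise.

### 1.2 Related Work

**Sign-dependent updates.** Liang et al. (2026) prove continuous-time descent and one-step comparisons with the base optimizer. Chang & Yuan (2025) give a stochastic example on which Cautious Adam fails. From Anonymous (2026) we take the common-minimizer viewpoint and the strategy of summing nonquadratic scalar Lyapunov functions. For signSGD, noise is known to smooth the sign into a diagonal preconditioner (Xiao et al., 2024; Wang et al., 2026). We use a similar smoothing effect, but the gain in Theorem 2.1 needs no alignment between coordinates and eigenvectors.

**Limits of stochastic momentum.** Kidambi et al. (2018) and Liu & Belkin (2020) construct regression problems on which heavy-ball and Nesterov momentum, respectively, do not accelerate SGD. Morwani et al. (2026) bound the spectral gap of minibatch heavy-ball for general covariances. Our heavy-ball bounds are versions of this known barrier. We include their short proofs so that both methods are measured in the same way.

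**Accelerated stochastic methods.** Acceleration is possible when the current gradient has its own, separately tuned weight (Jain et al., 2018). Quasi-hyperbolic momentum has the same form (Ma & Yarats, 2019). Ferbach et al. (2025) schedule such weights to improve power-law exponents, by a larger factor than ours. We show that the mask creates such a weight without an extra parameter, and we determine how much acceleration results. We do not claim that the mask is optimal among all algorithms.

## 2 Minibatch noise and main results

### 2.1 Problem setting and algorithm

Let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. Let $W\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries. The law of $W$ is rotation invariant, so taking $\Sigma$ diagonal loses no generality.

A sample has feature vector $\phi=W\Sigma^{1/2}z$, where $z\sim\mathcal N(0,I_n)$, and label $\langle\phi,x^\star\rangle$. Each iteration uses $B$ fresh samples. The minibatch gradient and the population loss are

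$$g_t=H_t(x_t-x^\star),\qquad H_t=\frac1B\sum_{i=1}^B\phi_{t,i}\phi_{t,i}^\top,\qquad f(x)=\frac12\|\Sigma^{1/2}W^\top(x-x^\star)\|^2. \tag{2.1}$$

For $\eta>0$, $\beta\in[0,1)$ and $v_0=0$, *cautious momentum* is

$$v_{t+1}=\beta v_t+g_t,\qquad M_t=\mathbf 1\{v_{t+1}\odot g_t>0\},\qquad x_{t+1}=x_t-\eta\,\frac{d}{1+\|M_t\|_1}\,M_t\odot v_{t+1}. \tag{2.2}$$

Here $\odot$ is the coordinatewise product. The *raw* rule omits the factor $d/(1+\|M_t\|_1)$. *Heavy-ball* uses $x_{t+1}=x_t-\eta v_{t+1}$.

Define

$$\kappa_j=\frac{\lambda_j}{\lambda_n},\qquad \kappa=\kappa_1,\qquad K=\frac1B\sum_{j=1}^n\kappa_j,\qquad N=\frac1B\sum_{j=1}^n\min\{\kappa_j,\sqrt K\}. \tag{2.3}$$

We assume a small batch and a large width:

$$B\le\delta^2\,\frac{\operatorname{tr}\Sigma}{\lambda_1},\qquad d\ge C_0\,n^8K^3. \tag{2.4}$$

The constants $\delta$ and $C_0$ are universal. Neither they nor the exponents in the width are optimized. At $B=1$, the first condition asks that the effective rank $\operatorname{tr}\Sigma/\lambda_1$ exceed a universal constant.

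We measure the time scale of a method by its worst-case relative cumulative loss,

$$\mathcal T=\sup_{x_0:\,f(x_0)>0}\ \frac1{f(x_0)}\sum_{t\ge0}\mathbb Ef(x_t). \tag{2.5}$$

The expectation is over the samples, with $W$ fixed. A relative loss curve $e^{-t/\tau}$ with $\tau\ge1$ gives $\mathcal T\asymp\tau$. We call a tuning *stable* if $\mathcal T<\infty$.

### 2.2 Main result

**Theorem 2.1 (Time scale of cautious momentum).** *There are universal constants $\delta,c,C,C_0>0$ such that, under (2.4), the following hold simultaneously with probability at least $0.99$ over $W$.*

(i) **Accelerated convergence.** *With $\beta=1-\delta/N$ and $\eta=(1-\beta)^2/\lambda_n$, cautious momentum satisfies $\mathcal T\le CN$. Moreover, for every $x_0$ and $t\ge0$,*

$$\mathbb Ef(x_t)\le4\sqrt\kappa\,e^{-ct/N}f(x_0). \tag{2.6}$$

(ii) **Optimality over constant tunings.** *For every $\eta>0$ and $\beta\in[0,1)$, cautious momentum satisfies $\mathcal T\ge cN$.*

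(iii) **No acceleration without the mask.** *For every $\eta>0$ and $\beta\in[0,1)$, heavy-ball satisfies $\mathcal T\ge K/2$. Each stable tuning has a nonoptimal initial point with $\mathbb Ef(x_t)\ge f(x_0)/4$ for all $t\le K/8$. SGD with a suitable step size has $\mathcal T\le3K$.*

### 2.3 Consequences and extensions

Since $N\le(n/B)^{3/2}\sqrt\kappa$ and $K\ge\kappa$, the mask gives square-root acceleration when $n/B$ is fixed. In general,

$$\frac NK=\sum_j\frac{\lambda_j}{\operatorname{tr}\Sigma}\min\Big\{1,\frac{\sqrt K}{\kappa_j}\Big\}.$$

The speedup is therefore large exactly when almost all of the variance lies in directions with $\kappa_j\gg\sqrt K$.

These Hessians are strongly coupled. Let $H$ be a minibatch or population Hessian, with diagonal part $D$. Then $D^{-1/2}HD^{-1/2}$ has trace $d$ and rank at most $n$. Hence the coupling $\|D^{-1/2}(H-D)D^{-1/2}\|_{\rm op}$ used by Anonymous (2026) is at least $d/n-1$.

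For a power law, fix $a>1$ and $B$, and take

$$\lambda_j=(j_0+j)^{-a},\qquad j_0=\lceil2^aB/\delta^2\rceil,\qquad n\ge j_0. \tag{2.7}$$

The shift $j_0$ ensures the batch condition. Here $K\asymp n^a$ and $N\asymp n^{(a+1)/2}$. At $B=1$, this matches the order $\sqrt{nK}$ guaranteed for the accelerated method of Jain et al. (2018). The improvement also appears at horizons that are short compared with $n$.

**Theorem 2.2 (Scaling law).** *Assume (2.7) and fix $0<s\le1-1/a$. Let the coordinates of $\Sigma^{1/2}W^\top(x_0-x^\star)$ be $\pm j^{-(1+as)/2}$, with independent uniform signs. Let $T$ be sufficiently large, let $n\ge T$, and assume (2.4). Write $\bar f_T=T^{-1}\sum_{T\le t<2T}\mathbb Ef(x_t)$, where the expectation includes the signs. With probability at least $0.99$ over $W$, cautious momentum with a constant tuning chosen for the horizon $T$ satisfies*

$$\bar f_T\le C\Big(\frac{\log T}{T}\Big)^{2as/(a+1)},$$

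*whereas every stable constant tuning of heavy-ball satisfies $\bar f_T\ge cT^{-s}$. The constants and the threshold on $T$ depend only on $a,s,B$.*

When the features are independent, the raw rule already accelerates, and (2.4) is not needed.

**Theorem 2.3 (Raw mask with independent features).** *Let $W=I_n$ and $B=1$, and set $N_0=(\sum_j\kappa_j^{1/3})^{3/2}\le n^{3/2}\sqrt\kappa$. There are universal $c_0,c,C>0$ such that the raw rule with $\beta=1-c_0/N_0$ and $\eta=2(1-\beta)^2/\lambda_n$ satisfies*

$$\mathbb Ef(x_t)\le4\sqrt\kappa\,e^{-ct/N_0}f(x_0)\quad\text{for all }x_0,t,\qquad\mathcal T\le CN_0.$$

*Every constant tuning of heavy-ball has $\mathcal T\ge\sum_j\kappa_j$.*

Appendices B and C prove these two theorems.

## 3 How the mask affects the dynamics

In the proofs, $\delta\le1/10$ is a sufficiently small universal constant. The constants in intermediate estimates of Sections 3–5 and Appendix A are universal and do not depend on $\delta$.

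### 3.1 The wide mask

All gradients lie in the range of $W$, and so does the momentum. For momentum $Wp$ and gradient $Wg$, the step (2.2) acts on $W^\top x$ through

$$\mathcal Y_W(p,g)=\frac d{1+\|M\|_1}W^\top(M\odot Wp),\qquad M=\mathbf 1\{Wp\odot Wg>0\}.$$

Let $\theta\in[0,\pi]$ be the angle between $p$ and $g$. For $\xi\sim\mathcal N(0,I_n)$, put $I(\xi)=\mathbf 1\{\langle\xi,p\rangle\langle\xi,g\rangle>0\}$. Polar integration in the plane of $p$ and $g$ gives

$$\mathbb EI(\xi)=1-\frac\theta\pi,\qquad \mathbb E[I(\xi)\xi\xi^\top p]=\Big(1-\frac\theta\pi\Big)p+\frac{\sin\theta}\pi\frac{\|p\|}{\|g\|}g. \tag{3.1}$$

These are the arc-cosine identities from the theory of ReLU networks (Cho & Saul, 2009; Tian, 2017). The normalization divides the second expression by the first, so the coefficient of $p$ becomes exactly one:

$$\mathcal Y(p,g)=p+\chi(\theta)\frac{\|p\|}{\|g\|}g,\qquad\chi(\theta)=\frac{\sin\theta}{\pi-\theta}\in[0,1]. \tag{3.2}$$

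We set $\chi(\pi)=1$ and $\mathcal Y(0,g)=0$. Thus a wide cautious step is a full heavy-ball step plus a gradient step whose length is set by the momentum.

**Proposition 3.1 (Finite width).** *Let $0<\epsilon\le1$ and $d\ge Cn^8\epsilon^{-5}$. With probability at least $0.99$, we have $\|W^\top W-I\|_{\rm op}\le\epsilon$ and*

$$\|\mathcal Y_W(p,g)-\mathcal Y(p,g)\|\le\epsilon\|p\|\qquad\text{for all }p\text{ and all }g\ne0.$$

The proof is in Appendix A.1. We work on this event with $\epsilon=\delta/\sqrt K$, which (2.4) permits. The event does not depend on the tuning, and this is our only use of the width.

### 3.2 Noise turns the mask into damping

Write $v_t=Wm_t$ and set

$$u=\Sigma^{1/2}W^\top(x-x^\star),\qquad w=\sqrt\eta\,m,\qquad\omega_j=\sqrt{\eta\lambda_j},\qquad\Omega=\operatorname{diag}(\omega_j),$$

$$r=1-\beta,\qquad\nu^2=\frac1B\sum_j\omega_j^2=K\omega_n^2,\qquad\mathcal E=\|u\|^2+\|w\|^2.$$

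Then $f=\|u\|^2/2$, and the batch condition says $\omega_1\le\delta\nu$. Let $G=B^{-1}\sum_{i=1}^Bz_i\langle z_i,u\rangle$. One iteration becomes

$$w^+=p=\beta w+\Omega G,\qquad u^+=u-\Omega Y,\qquad Y=\mathcal Y_W(p,\Omega G)=p+\Omega q. \tag{3.3}$$

The last equality defines $q$. By Proposition 3.1,

$$q=AG+e,\qquad A=\frac{\chi(\theta)\|p\|}{\|\Omega G\|}\ge0,\qquad\|e\|\le\frac{\delta\|p\|}\nu,\qquad\|Y\|\le3\|p\|. \tag{3.4}$$

If $u\ne0$, then $G$ and $p$ have densities. For each of the finitely many masks, the equation $u^+=0$ confines $p$ to a proper affine subspace. Hence $u_0\neq0$ implies that $u_t$ and $G_t$ are almost surely nonzero for all $t$, so (3.4) always applies. If $u_0=0$, the loss stays zero.

In one-step calculations, expectations are conditional on $(u,w)$. Gaussian fourth moments give

$$\mathbb EG=u,\qquad\mathbb EG_j^2=u_j^2+\frac{\|u\|^2+u_j^2}B,\qquad\mathbb E\|\Omega G\|^2\le2\nu^2\|u\|^2. \tag{3.5}$$

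Put $\Pi=(\mathbb E\|p\|^2)^{1/2}$. Since $\Pi^2\ge\|\beta w+\Omega u\|^2+\nu^2\|u\|^2$, we have

$$\nu\|u\|\le\Pi,\qquad\beta\|w\|\le2\Pi,\qquad\Pi\le\|w\|+2\nu\|u\|. \tag{3.6}$$

**Lemma 3.2 (Mean effect of the mask).** *There is $b\in[1/3,1]$, depending only on $B$, such that for every tuning, every state with $u\ne0$, and every fixed $\ell\in\mathbb R^n$,*

$$\mathbb E|\langle\ell,q\rangle|\le C\|\ell\|\,\Pi/\nu, \tag{3.7}$$

$$\Big\|\nu\,\mathbb Eq-b\frac{\|w\|}{\|u\|}u\Big\|\le C\big((\delta+r)\|w\|+\nu\|u\|\big). \tag{3.8}$$

Appendix A.2 gives the proof. The reason is that a small-batch gradient is mostly noise. It is nearly orthogonal to the stored momentum, so $\chi(\theta)$ is close to $2/\pi$ when the momentum is much longer than one gradient.

### 3.3 Proof ideas

The following picture guides the proofs but is not used in them. Eigendirection $j$ is an oscillator with frequency $\omega_j$ and friction $r$. Noise adds energy about $\omega_j^2\|u\|^2/B$ per step. When $\|w\|$ and $\|u\|$ are comparable, (3.8) adds damping of order $\omega_j^2/\nu$. This suggests the definitions

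$$h_j=\frac1{r+\omega_j^2/\nu},\qquad\Lambda=\frac1B\sum_jh_j\omega_j^2. \tag{3.9}$$

The quantity $\Lambda$ estimates the fraction of the loss that noise regenerates. Without the mask it would be $\nu^2/r$, which forces large friction. The mask damps the fast directions, where most of the noise enters, and barely affects the slow ones.

Section 4 proves convergence when $\Lambda$ is small. Section 5 proves that every stable tuning has $\Lambda=O(1)$. Both use $h_jr\le1$ and $h_j\omega_j^2\le\nu$ throughout.

## 4 Proof of accelerated convergence

### 4.1 A Lyapunov function with an angular correction

The energy removed by the mask vanishes when either $u$ or $w$ vanishes. As in averaging and hypocoercivity arguments (Villani, 2009), we add a correction that exploits the rotation between them. For scalars $u,w$, define

$$\Psi(u,w)=uw\,\frac{w^2-u^2}{u^2+w^2},\qquad\Psi(0,0)=0.$$

This function is homogeneous of degree two and smooth away from the origin, so its gradient is globally Lipschitz. Direct calculation gives $|\Psi|\le(u^2+w^2)/4$ and

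$$|\partial_u\Psi-w|\le\frac{6|w|u^2}{u^2+w^2},\qquad|\partial_w\Psi+u|\le\frac{6|u|w^2}{u^2+w^2}, \tag{4.1}$$

$$u\,\partial_w\Psi-w\,\partial_u\Psi=-(u^2+w^2)+\frac{8u^2w^2}{u^2+w^2}\le-(u^2+w^2)+4|uw|. \tag{4.2}$$

In particular, $|\partial_u\Psi|\le7|w|$ and $|\partial_w\Psi|\le7|u|$.

Let $\mathcal I=\{j:\omega_j<r\}$ and $\mathcal E_{\mathcal I}=\sum_{j\in\mathcal I}(u_j^2+w_j^2)$. The set $\mathcal I$ is empty for Theorem 2.1 and is needed only for Theorem 2.2. With $\zeta=1/400$, define

$$V=\sum_jh_j(u_j^2+w_j^2)+\zeta\sum_{j\notin\mathcal I}\frac{\Psi(u_j,w_j)}{\omega_j}.$$

For $j\notin\mathcal I$ we have $1/h_j\le2\omega_j$. Therefore the gradient of the $j$th summand of $V$ is $Ch_j$-Lipschitz, and

$$\frac12\sum_jh_j(u_j^2+w_j^2)\le V\le\frac32\sum_jh_j(u_j^2+w_j^2)\le\frac{3}{2r}\mathcal E. \tag{4.3}$$

### 4.2 Decrease in one iteration

**Lemma 4.1 (Expected decrease).** *If $r,\nu,\Lambda\le\delta$, then every state with $u\ne0$ satisfies*

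$$\mathbb EV^+\le V-\frac\zeta4\mathcal E+\zeta\mathcal E_{\mathcal I}.$$

*Proof.* The increments are $\Delta w_j=\omega_jG_j-rw_j$ and $\Delta u_j=-\omega_jY_j$. By (3.4)–(3.6), the expected remainder in the first-order expansion of $V$ is at most

$$C\sum_jh_j\,\mathbb E(\Delta u_j^2+\Delta w_j^2)\le C\big(\nu\Pi^2+r\|w\|^2+(\nu+\Lambda)\|u\|^2\big)\le C\delta\mathcal E.$$

Write $\bar q=\mathbb Eq$. The mean increments are

$$\mathbb E\Delta w_j=\omega_ju_j-rw_j,\qquad\mathbb E\Delta u_j=-\omega_jw_j-\omega_j^2\bar q_j-\omega_j(\omega_ju_j-rw_j). \tag{4.4}$$

Since $h_j(\omega_j^2+r\omega_j)\le2(\nu+r)$, the last term of $\mathbb E\Delta u_j$ contributes at most $C\delta\mathcal E$ in total. We apply the remaining terms to the two parts of $V$.

*Quadratic part.* Put $P_j=h_j\omega_j^2/\nu$, so that $1-P_j=h_jr$. The rotation terms cancel. What remains is

$$-2\sum_j(1-P_j)w_j^2-2\sum_jP_ju_j\,\nu\bar q_j\le-\frac23\mathcal D+C\delta\mathcal E,$$

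where we used (3.8) and set

$$\mathcal D=\frac{\|w\|}{\|u\|}\sum_jP_ju_j^2+\sum_j(1-P_j)w_j^2.$$

*Angular part.* Coordinate $j\notin\mathcal I$ contributes

$$\zeta\Big(u_j\partial_w\Psi-w_j\partial_u\Psi-\frac r{\omega_j}w_j\partial_w\Psi-\omega_j\bar q_j\partial_u\Psi\Big).$$

Here $r/\omega_j\le1$, and $\|\Omega\bar q\|\le\delta\|\nu\bar q\|\le C\delta\sqrt{\mathcal E}$. By (4.1) and (4.2), the sum of these contributions is at most

$$-\zeta(\mathcal E-\mathcal E_{\mathcal I})+11\zeta\sum_j|u_jw_j|+C\delta\mathcal E.$$

*Combining the parts.* Split each $|u_jw_j|$ with the weights $P_j$ and $1-P_j$. Cauchy–Schwarz gives

$$\sum_j|u_jw_j|\le\|w\|\Big(\sum_jP_ju_j^2\Big)^{1/2}+\|u\|\Big(\sum_j(1-P_j)w_j^2\Big)^{1/2}\le2\sqrt{\mathcal E\mathcal D}.$$

Now $22\sqrt{\mathcal E\mathcal D}\le\mathcal E/2+242\mathcal D$ and $242\zeta<2/3$. Thus

$$\mathbb EV^+-V\le-\frac\zeta2\mathcal E+\zeta\mathcal E_{\mathcal I}+C\delta\mathcal E.$$

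Choosing $\delta$ with $C\delta\le\zeta/4$ proves the lemma. □

### 4.3 Choice of tuning and convergence

The tuning in Theorem 2.1(i) has $r=\delta/N$, $\omega_j=r\sqrt{\kappa_j}$ and $\nu=r\sqrt K$. In particular, $\mathcal I$ is empty.

Since $1\le\kappa_j\le K$, we have $\min\{\kappa_j,\sqrt K\}\ge\kappa_j/\sqrt K$. Hence $N\ge\sqrt K$ and $r\le\nu\le\delta$. Also,

$$\Lambda\le\frac1B\sum_j\min\{\omega_j^2/r,\nu\}=rN=\delta.$$

Lemma 4.1 and (4.3) give $\mathbb EV_{t+1}\le(1-\zeta r/6)\,\mathbb EV_t$. Because $w_0=0$, we have $V_0\le\|u_0\|^2/r$. Moreover, $V\ge\|u\|^2/(4\omega_1)$ and $\omega_1/r=\sqrt\kappa$. This proves (2.6).

Finally, summing Lemma 4.1 over time gives $\sum_t\mathbb E\|u_t\|^2\le4V_0/\zeta$. Hence $\mathcal T\le4N/(\zeta\delta)$, which completes part (i).

## 5 Proof of the lower bounds

Fix any $\eta>0$ and $\beta\in[0,1)$. Start with $u_0$ equal to the last coordinate vector, which is possible because $W^\top W$ is invertible. Put

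$$S=\sum_t\mathbb E\|u_t\|^2\le\mathcal T,\qquad R=\sum_t\mathbb E\|w_t\|^2=\sum_t\mathbb E\,\Pi_t^2.$$

We may assume $S<\infty$. By (3.5), $\|w_{t+1}\|_{L^2}\le\beta\|w_t\|_{L^2}+2\nu\|u_t\|_{L^2}$. Young's convolution inequality then gives

$$\sqrt R\le\frac{2\nu}r\sqrt S. \tag{5.1}$$

Thus the expectation of every quadratic form in $(u_t,w_t)$ tends to zero. Its expected increments therefore sum to minus its initial value.

### 5.1 Stability bounds the momentum

**Lemma 5.1.** *If $S<\infty$, then $R\le CS$ and $\nu\le C$.*

*Proof.* Let $k=\Omega^{-1}u$ and $J=\frac r2\|k\|^2-\beta\langle k,w\rangle$. Since $k^+=k-Y$, equation (3.3) gives

$$J^+-J=-\langle u,G\rangle-r\langle u,q\rangle+\frac r2\|Y\|^2+\beta\langle Y,p\rangle.$$

Using $\|Y\|^2\ge2\langle Y,p\rangle-\|p\|^2$, the last two terms sum to at least $\frac12\|p\|^2+\langle\Omega q,p\rangle$. By (3.4),

$$\langle\Omega q,p\rangle=\beta\langle q,\Omega w\rangle+A\|\Omega G\|^2+\langle\Omega e,\Omega G\rangle.$$

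The middle term is nonnegative. By (3.4)–(3.7) and $\omega_1\le\delta\nu$, the other two have total expectation at least $-C\delta\Pi^2$. For small $\delta$, another use of (3.7) gives

$$\mathbb EJ^+-J\ge\frac14\Pi^2-\|u\|^2-C\frac r\nu\|u\|\Pi.$$

Sum over time and use $J_0\ge0$. Together with (5.1), this yields

$$\frac R4\le S+C\frac r\nu\sqrt{SR}\le CS.$$

Since $R\ge\nu^2S$ by (3.6), we also get $\nu\le C$. □

### 5.2 An energy balance for each eigendirection

Define

$$X_j=\frac r{\omega_j}u_j-\beta w_j,\qquad F_j=(1+\beta)X_j^2+2\beta u_j(u_j+\omega_jw_j).$$

The update gives

$$X_j^+=X_j-\omega_jG_j-r\omega_jq_j,\qquad u_j^++\omega_jw_j^+=u_j-\omega_j^2q_j.$$

Expanding and discarding the nonnegative multiple of $q_j^2$, we obtain

$$F_j^+-F_j\ge(1+\beta)(\omega_j^2G_j^2-2\omega_jG_jX_j)-2\beta\omega_ju_j(p_j+w_j)-L_jq_j+\gamma_jq_jG_j,$$

where

$$L_j=2(1+\beta)r\omega_jX_j+2\beta\omega_j^2(2u_j-\beta\omega_jw_j),\qquad\gamma_j=2\omega_j^2\big((1+\beta)r+\beta\omega_j^2\big).$$

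The terms in $u_jw_j$ cancel in expectation. The part without $q_j$ has mean $(1+\beta)(\omega_j^2\mathbb EG_j^2-2ru_j^2)-2\beta\omega_j^2u_j^2$. Hence (3.5) gives

$$\mathbb EF_j^+-F_j\ge(1+\beta)\Big(\frac{\omega_j^2}B\|u\|^2-2ru_j^2\Big)-L_j\,\mathbb Eq_j+\gamma_j\,\mathbb E[q_jG_j]. \tag{5.2}$$

### 5.3 The lower bound for cautious momentum

By Lemma 5.1, $\omega_j\le\nu\le C$. Using also $r\omega_j\le r^2+\omega_j^2$, we find

$$h_j|L_j|\le C(r+\nu)(|u_j|+|w_j|),\qquad0\le h_j\gamma_j\le C\omega_j^2.$$

Since $q_jG_j=AG_j^2+e_jG_j\ge e_jG_j$,

$$\sum_jh_j\gamma_j\,\mathbb E[q_jG_j]\ge-C\,\mathbb E\big[\|\Omega e\|\,\|\Omega G\|\big]\ge-C\nu\Pi\|u\|.$$

Multiply (5.2) by $h_j$, sum over $j$, and apply (3.7) with $\ell_j=h_jL_j$. This gives

$$\sum_jh_j(\mathbb EF_j^+-F_j)\ge(\Lambda-4)\|u\|^2-C\Big(1+\frac r\nu\Big)\Pi\sqrt{\mathcal E}.$$

Now sum over time. By (5.1) and Lemma 5.1, the last term contributes at most $C(1+r/\nu)\sqrt R\sqrt{S+R}\le CS$ in absolute value. We conclude that

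$$\Lambda S+h_n\Big((1+\beta)\frac{r^2}{\omega_n^2}+2\beta\Big)\le CS.$$

Because $\omega_n\le C$ and $r+\beta=1$, this implies

$$\Lambda\le C,\qquad S\ge c\,\frac{1+r^2/\omega_n^2}{r+\omega_n^2/\nu}. \tag{5.3}$$

*Case 1: $r\le\omega_n^2/\nu$.* Then $S\ge c\nu/\omega_n^2=cK/\nu$. Since $\nu\le C$ and $K\ge N$, we get $S\ge cN$.

*Case 2: $r>\omega_n^2/\nu$.* Then $S\ge c(1/r+r/\omega_n^2)\ge c\max\{r/\omega_n^2,1/\omega_n\}$. Therefore $\kappa_j/S\le C\omega_j^2/r$ and $\sqrt K/S\le C\nu$. It follows that

$$\frac NS\le\frac CB\sum_j\min\{\omega_j^2/r,\nu\}\le2C\Lambda.$$

By (5.3), again $S\ge cN$. This proves part (ii).

### 5.4 Heavy-ball

Let $\widetilde\Sigma=\Sigma^{1/2}W^\top W\Sigma^{1/2}$, and define $\widetilde K$ from its eigenvalues $\widetilde\lambda_j$ as in (2.3). Proposition 3.1 gives $0.9\lambda_j\le\widetilde\lambda_j\le1.1\lambda_j$, so $K/2\le\widetilde K\le3K/2$.

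In the eigenbasis of $\widetilde\Sigma$, heavy-ball is the recursion (3.3) with $Y=p$, $q=0$ and $\omega_j^2=\eta\widetilde\lambda_j$. We use this basis and these frequencies in this subsection, and start from its last vector. If $S<\infty$, summing (5.2) over coordinates and time gives $(2r-\nu^2)S\ge r^2/\omega_n^2$. Thus

$$\nu^2<2r,\qquad S\ge\frac{\widetilde Kr^2}{\nu^2(2r-\nu^2)}\ge\widetilde K. \tag{5.4}$$

The derivation of (5.4) does not need the batch condition.

For any initial point, $\mathbb Eu_{t,j}=\mu_{t,j}u_{0,j}$, where

$$\mu_{0,j}=1,\qquad\mu_{t+1,j}=\mu_{t,j}-\omega_j^2\sum_{i\le t}\beta^{t-i}\mu_{i,j}.$$

Induction gives $1-t\omega_j^2/r\le\mu_{t,j}\le1$ as long as the lower bound is nonnegative. By (5.4), every stable tuning therefore satisfies

$$\mu_{t,j}\ge\frac12\qquad\text{whenever}\qquad t\le\frac{\operatorname{tr}\widetilde\Sigma}{4B\widetilde\lambda_j}. \tag{5.5}$$

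Taking $j=n$ and applying Jensen's inequality proves the finite-time claim in part (iii).

For SGD, take $\beta=0$ and $\nu^2=1/2$. The expected increment of $\|\Omega^{-1}u\|^2$ is $-2\|u\|^2+\mathbb E\|\Omega G\|^2\le-\|u\|^2$. Hence $\mathcal T\le\omega_n^{-2}=2\widetilde K\le3K$. This completes the proof of Theorem 2.1.

## 6 Conclusion

For noiseless small-batch regression on wide Gaussian features, we determined the optimal cumulative loss of constant-parameter cautious momentum, up to universal constants. The normalized mask preserves the momentum step and adds damping proportional to curvature. This gives acceleration far from the diagonal regime, on problems where heavy-ball gives none.

The results do not cover label noise, non-Gaussian data, moderate width, or Adam's second-moment scaling. The lower bounds concern constant parameters. The raw mask on random features also remains open. By (3.1), it multiplies the momentum by a fluctuating factor, which the normalization cancels.

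## AI use statement

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked, and no numerical experiments were run.

## References

Anonymous. How much coordinate coupling can cautious momentum tolerate? Submission to ICLR 2027, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Chang and G. Yuan. MGUP: A momentum-gradient alignment update policy for stochastic optimization. *NeurIPS*, 2025.

Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

D. Ferbach, K. Everett, G. Gidel, E. Paquette, and C. Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.

P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

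R. Kidambi, P. Netrapalli, P. Jain, and S. M. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

K. Liang, L. Chen, B. Liu, and Q. Liu. Cautious optimizers: Improving training with one line of code. *ICLR*, 2026.

C. Liu and M. Belkin. Accelerating SGD with momentum for over-parameterized learning. *ICLR*, 2020.

J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. *ICML*, 2017.

C. Villani. Hypocoercivity. *Memoirs of the American Mathematical Society*, 202(950), 2009.

Z. Wang, B. Li, J.-N. Wang, L. Wang, J. Wang, and L. Wu. When and how SignSGD outperforms SGD: A functional scaling law perspective. arXiv:2611.16560, 2026.

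K. L. Xiao, N. Marshall, A. Agarwala, and E. Paquette. Exact risk curves of signSGD in high-dimensions: Quantifying preconditioning and noise-compression effects. arXiv:2411.12135, 2024.

## A Details of the mask estimates

We use symmetrization, Sauer's lemma, the maximal inequality for finite classes, and Gaussian concentration in their standard forms (Boucheron et al., 2013).

### A.1 Proof of Proposition 3.1

The estimate is related to the weight distribution condition of Hand & Voroninski (2018). We give a direct proof that also handles a vanishing normalizer.

By homogeneity, take $\|p\|=\|g\|=1$. Write the rows of $W$ as $\xi_i^\top/\sqrt d$, and put $\alpha=1-\theta/\pi$. Then

$$\mathcal Y_W(p,g)=\frac{d^{-1}\sum_iI(\xi_i)\xi_i\xi_i^\top p}{d^{-1}+d^{-1}\sum_iI(\xi_i)}. \tag{A.1}$$

By Sauer's lemma, open half-spaces through the origin cut out at most $(d+1)^n$ subsets of the rows. Each indicator $I$ is determined by four such half-spaces, so there are at most $(d+1)^{4n}$ masks.

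Let $\psi(\xi)$ be either $1$ or an entry of $\xi\xi^\top$, so that $\mathbb E\psi^2\le3$. Symmetrization and the maximal inequality give

$$\mathbb E\sup_{p,g}\Big|\frac1d\sum_i\psi(\xi_i)I(\xi_i)-\mathbb E[\psi I]\Big|\le C\sqrt{\frac{n\log d}d}.$$

The same bound holds with $I\equiv1$. Set

$$\Delta=Cn^{5/2}\sqrt{\frac{\log d}d},\qquad Q=Cn\log d.$$

Sum over the choices of $\psi$, apply Markov's inequality, and use a Gaussian tail bound for the rows. With probability at least $0.99$, all of the following hold:

- The numerator of (A.1) is within $\Delta$ of $\alpha\mathcal Y(p,g)$, for all $p,g$.
- The denominator is within $\Delta$ of $\alpha$, for all $p,g$.
- $\|W^\top W-I\|_{\rm op}\le\Delta$ and $\max_i\|\xi_i\|^2\le Q$.

Since $d/\log^3d\ge cd^{7/8}$, the width assumption gives $Q\Delta\le\epsilon^2/200$. Put $\alpha_0=\sqrt{\Delta/Q}$, and note that $\alpha_0\ge2\Delta$.

*Case 1: $\alpha\ge\alpha_0$.* The denominator is at least $\alpha/2$, and $\|\mathcal Y\|\le2$. Hence $\|\mathcal Y_W-\mathcal Y\|\le6\Delta/\alpha\le6\sqrt{Q\Delta}\le\epsilon$.

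*Case 2: $\alpha<\alpha_0$.* Here $\|p+g\|\le\pi\alpha_0$ and $1-\chi(\theta)\le\pi\alpha_0$, so $\|\mathcal Y\|\le2\pi\alpha_0$. Every active row satisfies $|\langle\xi_i,p\rangle|\le|\langle\xi_i,p+g\rangle|$. Thus (A.1) gives $\|\mathcal Y_W\|\le Q\pi\alpha_0$. The difference is at most $3\pi\sqrt{Q\Delta}\le\epsilon$. □

### A.2 Proof of Lemma 3.2

Let $\hat u=u/\|u\|$. Split each sample into its component along $\hat u$ and the orthogonal component. In distribution, this gives

$$G=\tau\|u\|y,\qquad y=\tau\hat u+B^{-1/2}(I-\hat u\hat u^\top)z.$$

Here $\tau\ge0$, the variable $B\tau^2$ is chi-squared with $B$ degrees of freedom, and $z$ is an independent standard Gaussian vector. Thus

$$\mathbb Ey=(\mathbb E\tau)\hat u,\qquad\mathbb Eyy^\top\preceq I,\qquad\|\langle\ell,y\rangle\|_{L^8}\le C\|\ell\|.$$

From $\mathbb E\tau^2=1$ and $\mathbb E\tau^4\le3$, Hölder's inequality gives $3^{-1/2}\le\mathbb E\tau\le1$. Set $b=\frac2\pi\mathbb E\tau\in[1/3,1]$.

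*Length of the gradient.* The difference $\Omega y-B^{-1/2}\Omega z$ is a scalar multiple of $\Omega\hat u$, with $L^8$ norm at most $C\delta\nu$. The function $z\mapsto B^{-1/2}\|\Omega z\|$ is $\delta\nu$-Lipschitz and has second moment $\nu^2$. Gaussian concentration gives

$$\big\|\,\|\Omega y\|-\nu\,\big\|_{L^8}\le C\delta\nu.$$

Given $\tau$, the vector $\Omega y$ is Gaussian. Its covariance $\Gamma$ satisfies $\operatorname{tr}\Gamma\ge\nu^2/2$ and $\|\Gamma\|_{\rm op}\le\nu^2/40$. By concavity of the logarithm, for $x\ge0$,

$$\mathbb Ee^{-x\|\Omega y\|^2}\le\det(I+2x\Gamma)^{-1/2}\le(1+x\nu^2/20)^{-10}.$$

Integrating against $x^3\,dx/6$ gives $\mathbb E\|\Omega y\|^{-8}\le C\nu^{-8}$. Therefore $Z=\nu/\|\Omega y\|$ satisfies

$$\|Z\|_{L^8}\le C,\qquad\|Z-1\|_{L^4}\le C\delta. \tag{A.2}$$

*Proof of (3.7).* Put $\Theta=\chi(\theta)\|p\|$, so that $\nu AG=Z\Theta y$. We have

$$0\le Z\Theta\le\beta\|w\|Z+\nu\tau\|u\|.$$

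By (3.6) and (A.2), $\|Z\Theta\|_{L^2}\le C\Pi$. Cauchy–Schwarz and the bound on $e$ in (3.4) give (3.7).

*Proof of (3.8).* Since $|\chi|,|\chi'|\le1$, the quantity $\Theta$ is a $2$-Lipschitz function of $p$ when the gradient is fixed. For $w\ne0$, let $\theta_0$ be the angle between $w$ and $\Omega y$. Then

$$\cos\theta_0=\frac{Z\langle\Omega w,y\rangle}{\nu\|w\|},\qquad\|\cos\theta_0\|_{L^4}\le C\delta.$$

Comparing $p$ with $w$ and using $\chi(\pi/2)=2/\pi$, we obtain

$$\Big|\Theta-\frac2\pi\|w\|\Big|\le2r\|w\|+2\|\Omega G\|+C\|w\||\cos\theta_0|.$$

The last term is absent if $w=0$. Since $Z\|\Omega G\|=\nu\tau\|u\|$, (A.2) yields

$$\Big\|Z\Theta-\frac2\pi\|w\|\Big\|_{L^2}\le C\big((\delta+r)\|w\|+\nu\|u\|\big).$$

For any scalar random variable $U$, the bound $\mathbb Eyy^\top\preceq I$ gives $\|\mathbb E[Uy]\|\le\|U\|_{L^2}$. Apply this with $U=Z\Theta-\frac2\pi\|w\|$, and add $\nu\|\mathbb Ee\|\le\delta\Pi$. This proves (3.8). □

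## B Proof of the scaling law

We prove Theorem 2.2. Implicit constants may depend on $a,s,B$. Note that $0<s<1$.

### B.1 Cautious momentum

Choose $\beta$ and $\eta$ so that

$$r=\frac{6\log T}{\zeta T},\qquad\nu=rX,\qquad X=c_1r^{-a/(a+1)}.$$

Then $\omega_j^2\asymp\nu^2j^{-a}$, and

$$\Lambda\lesssim\nu\sum_j\min\{Xj^{-a},1\}\lesssim rX^{1+1/a}=c_1^{1+1/a}.$$

Fix $c_1$ small enough that $\Lambda\le\delta$. For large $T$ we also have $r,\nu\le\delta$ and $1\le X\le T$, so Lemma 4.1 applies.

Every $j\in\mathcal I$ satisfies $j\gtrsim X^{2/a}$. Thus, for every choice of the initial signs,

$$\mathcal E_{\mathcal I,0}\lesssim X^{-2s},\qquad V_0\lesssim\frac1r\sum_j\min\{1,j^a/X\}\,j^{-1-as}\lesssim\frac{X^{-s}}r. \tag{B.1}$$

We next bound the energy entering $\mathcal I$. Expand $\mathcal E_{\mathcal I}^+$ using (4.4). The rotation terms cancel, and the friction term is nonpositive. Since $\omega_j<r$ on $\mathcal I$ and $\|\bar q\|\le C\sqrt{\mathcal E}/\nu$, equations (3.4)–(3.6) give

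$$\mathbb E\mathcal E_{\mathcal I}^+-\mathcal E_{\mathcal I}\lesssim\Big(\frac{r^2}\nu+\sum_{j\in\mathcal I}\omega_j^2\Big)\mathcal E\lesssim\Big(\frac rX+r^2X^{2/a}\Big)\mathcal E\lesssim rX^{-s}\mathcal E. \tag{B.2}$$

The last step uses $rX^{1+1/a}\lesssim1$ and $s\le1-1/a$.

Let $E_*=\max_{t\le2T}\mathbb E\mathcal E_{\mathcal I,t}$. Lemma 4.1 gives $\sum_{t<2T}\mathbb E\mathcal E_t\lesssim V_0+TE_*$. Combining this with (B.1) and (B.2),

$$E_*\lesssim X^{-2s}+rTX^{-s}E_*.$$

Since $rTX^{-s}\to0$, we obtain $E_*\lesssim X^{-2s}$ for large $T$.

By Lemma 4.1 and (4.3), for $t<2T$,

$$\mathbb EV_{t+1}\le(1-\zeta r/6)\,\mathbb EV_t+\zeta E_*.$$

Hence $\mathbb EV_T\le V_0/T+6E_*/r\lesssim TX^{-2s}$. Summing Lemma 4.1 over $T\le t<2T$ now gives

$$\bar f_T\lesssim\frac{\mathbb EV_T}T+E_*\lesssim X^{-2s}\asymp\Big(\frac{\log T}T\Big)^{2as/(a+1)}.$$

### B.2 Heavy-ball

By (5.5), there is an integer $j_*\asymp T^{1/a}$ such that $\mu_{t,j}\ge1/2$ for all $j>j_*$ and $t<2T$. Let $P$ project onto the corresponding $n-j_*$ eigenvectors of $\widetilde\Sigma$. Jensen's inequality, followed by averaging over the signs, gives

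$$\mathbb Ef(x_t)\ge\frac18\,\mathbb E\|Pu_0\|^2=\frac18\sum_jP_{jj}\,j^{-1-as}\ge\frac18\sum_{j_*<j\le n}j^{-1-as}.$$

The last inequality holds because $0\le P_{jj}\le1$ and $\sum_jP_{jj}=n-j_*$. For large $T$ we have $n\ge T\ge2j_*$, so the final sum is $\Omega(T^{-s})$. □

## C The raw mask with independent features

We prove Theorem 2.3. The heavy-ball claim is (5.4) with $\widetilde\Sigma=\Sigma$.

For the raw rule, set $u=\Sigma^{1/2}(x-x^\star)$, $w=\sqrt{\eta/2}\,v$ and $\omega_j=r\sqrt{\kappa_j}$. Write $\sigma=\|u\|$. As in Section 3.2, we may assume $\sigma>0$ at all times. Fix a coordinate and omit its index. Almost surely,

$$p=\beta w+\omega G,\qquad u^+=u-\omega y,\qquad y=2p\,\mathbf 1\{pG>0\}=p+|p|\operatorname{sign}G.$$

We have $\mathbb EG=u$ and $\mathbb EG^2\le3\sigma^2$. The first identity in (3.1) gives $\mathbb E\operatorname{sign}G=\frac2\pi\arcsin(u/\sigma)$.

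Use the weight $h=1/(r+\omega^{4/3})$ and the function

$$F(u,w)=h(u^2+w^2)+\frac\zeta\omega\Psi(u,w).$$

The tuning gives $r\le\omega\le c_0$, $1/h\le2\omega$, and

$$\sum_jh_j\omega_j^2\le\sum_j\omega_j^{2/3}=c_0^{2/3}. \tag{C.1}$$

The gradient of $F$ is $Ch$-Lipschitz. Put $m=\min\{u^2,w^2\}$, and take $c_0$ sufficiently small throughout.

### C.1 The momentum update

By (4.1), $u\,\partial_w\Psi\le-u^2+6m$. Also,

$$\frac r\omega|w\,\partial_w\Psi|\le\frac{7r}\omega|uw|\le\frac{u^2}4+98hrw^2.$$

The expected Taylor remainder is at most $Ch(r^2w^2+\omega^2\sigma^2)$. Therefore

$$\mathbb EF(u,p)-F(u,w)\le2h\omega uw-hrw^2-\frac34\zeta u^2+6\zeta m+Ch\omega^2\sigma^2. \tag{C.2}$$

### C.2 The position update

Since $y\in\{0,2p\}$, (4.1) gives

$$y\,\partial_u\Psi(u,p)\ge\frac{y^2}2-12\min\{u^2,p^2\}.$$

By (C.1), the Taylor remainder $Ch\omega^2y^2$ is at most $\zeta y^2/2$. Hence

$$F(u-\omega y,p)-F(u,p)\le-2h\omega uy+12\zeta\min\{u^2,p^2\}. \tag{C.3}$$

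We have $\mathbb E\min\{u^2,p^2\}\le2m+6\omega^2\sigma^2$. Moreover, $y$ is within $2\omega|G|$ of $\beta w+\beta|w|\operatorname{sign}G$. Thus

$$\mathbb E[uy]\ge\beta uw+\frac{2\beta}\pi\frac{|w|u^2}\sigma-C\omega\sigma^2.$$

### C.3 Combining the two updates

Add (C.2) to the expectation of (C.3). The remaining cross term is $2hr\omega uw\le hr^2w^2+h\omega^2\sigma^2$. Since $4\beta/\pi\ge1$ and $h\ge1$,

$$\mathbb EF^+-F\le-\frac34\zeta u^2-(1-r)hrw^2-h\omega\frac{|w|u^2}\sigma+30\zeta m+Ch\omega^2\sigma^2.$$

Using $m^{3/2}\le|w|u^2$ and the weighted arithmetic–geometric mean inequality,

$$m=hrm+h\omega^{4/3}m\le hrw^2+h\Big(\frac{\omega|w|u^2}\sigma\Big)^{2/3}(\omega^2\sigma^2)^{1/3}\le hrw^2+h\omega\frac{|w|u^2}\sigma+h\omega^2\sigma^2.$$

Because $30\zeta<1/4$, it follows that

$$\mathbb EF^+-F\le-\frac34\zeta u^2-\frac12hrw^2+Ch\omega^2\sigma^2.$$

Let $V$ be the sum of these functions over all coordinates. It satisfies (4.3) with the present weights. By (C.1) and $h_jr\le1$,

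$$\mathbb EV^+-V\le-\frac\zeta2\sigma^2-\frac r2\sum_jh_jw_j^2\le-\frac{\zeta r}3V.$$

Finally, $V_0\le\sigma_0^2/r$ and $V\ge\sigma^2/(4\omega_1)$, with $\omega_1/r=\sqrt\kappa$. Iterating the contraction gives the stated exponential bound. Summing the first inequality over time gives $\mathcal T\le2/(\zeta r)=O(N_0)$. □
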